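# The strength of dominance reasoning over unbounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proof system of van Doornmalen, Eifler, Gleixner, and Hojny for integer programming compares solutions lexicographically along lists of variables that need to be bounded on one side only. We determine what this freedom can prove. A polynomial integer program has a refutation with at most $\ell$ one-sided entries per list if and only if its infeasibility is provable in the $\ell$-th Grzegorczyk fragment of arithmetic. Hence every further entry refutes new quadratic programs, and the whole system has exactly the strength of primitive recursive arithmetic. One dominance step, with a permutation as witness, always suffices. On binary programs given by clauses, one such entry together with product variables polynomially simulates every proof system whose soundness is provable in elementary arithmetic. In contrast, linear certificates for these programs, even with continuous variables and branching trees, translate in polynomial time into pseudo-Boolean proofs.

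## 1 Introduction

This paper is about certificates for the claim that a system $P$ of polynomial inequalities has no solution in $\mathbb Z^n$. Classical certificates derive valid inequalities until they reach a contradiction [4]. The *dominance rule* of Bogaerts et al. [3] may also discard feasible points, provided that a witness maps each of them to a feasible point that is better in a fixed order. Van Doornmalen et al. [6] extended this rule from binary programs to arbitrary constraints over unbounded and continuous variables. Dominance over integer variables has since been implemented in a verified checker [5].

The order of [6] is lexicographic along lists of signed variables, and their condition (T6) bounds the entries of these lists from above only. Improving sequences are then finite, but their lengths have no common bound. We ask whether such *one-sided* entries allow new conclusions, and whether their number matters.

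For binary variables, Kołodziejczyk and Thapen [13] showed that lexicographic dominance is polynomially equivalent to the quantified propositional calculus $G_1$. There, dominance can only shorten proofs, and whether it does so superpolynomially is open. With unbounded variables and quadratic constraints, feasibility is undecidable [10], so the first question is which programs can be refuted at all. We answer it exactly, for every number of one-sided entries, and obtain an infinite hierarchy without any complexity assumption. We also show that on binary programs, any gain over $G_1$ requires nonlinear constraints.

Our main tool is Kaye's theorem that bounded existential induction and an axiom on Pell equations yield elementary arithmetic [12]. The principle behind a single one-sided entry is essentially the parameter-free universal induction that he studied in [11], and the case $\ell=1$ of Thm. 2 should be seen as a variant of his results. The correspondence between nested loops, nested induction, and the Grzegorczyk hierarchy is classical [2,15,16]. The difficulty is that a certificate has no quantified lemmas, no exponentiation, and no bounded search. All of these must be recovered without using an additional list entry.

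Sec. 2 fixes the certificate format and states the characterization. Sec. 3 turns certificates into arithmetical proofs. For the converse, Sec. 4 introduces *descents*, which are loops with a quantifier-free invariant, and compiles each of them into one dominance step. Sec. 5 treats certificate size for binary programs, and Sec. 6 lists open questions.

## 2 Certificates, Levels, and Theories

We recall the system of [6] for proofs of infeasibility, where the objective plays no role. A *configuration* consists of core constraints $\mathcal C$, derived constraints $\mathcal D$, a number $\epsilon>0$, and a finite rooted tree. Each node $v$ has a branching constraint $B_v$, trivial at the root, and a list $\sigma_v$ of distinct variables with signs. We write $\sigma_v(x)$ for the vector of their signed values at $x$. With the labels of [6], the tree is *consistent* if:

- **(T3)** For each inner node, every $x\in\bigcap\mathcal C$ satisfies the branching constraint of some child.
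- **(T5)** The list of a node is a prefix of the lists of its children.
- **(T6)** All entries of all $\sigma_v(x)$ are bounded from above on $\bigcap\mathcal C$.
- **(T7)** If $v\ne w$ are children of $u$, $x\in B_v$, and $y\in B_w$, then $\sigma_u(x)\ne\sigma_u(y)$.

Every $x\in\bigcap\mathcal C$ thus determines a path from the root to a node $\operatorname{leaf}(x)$. Let $v$ be the last common node on the paths of $x$ and $y$. Then $y\succ x$ means that $\sigma_v(y)$ exceeds $\sigma_v(x)$ by at least $\epsilon$ at the first entry where they differ, and $y\succeq x$ means that $y\succ x$ or $\sigma_v(y)=\sigma_v(x)$.

A *refutation* of $P$ starts from $\mathcal C=P$, $\mathcal D=\emptyset$, $\epsilon=1$, and the *trivial tree*, a single node with an empty list. It places the contradiction $0\ge1$ in $\mathcal D$ using the following rules.

- *Implication.* Add $C$ to $\mathcal D$ if $\mathcal C\cup\mathcal D$ implies $C$.
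- *Redundance.* Add $C$ to $\mathcal D$ if a witness $\omega$ maps each $x\in\bigcap(\mathcal C\cup\mathcal D)\setminus C$ into $\bigcap(\mathcal C\cup\mathcal D\cup\{C\})$ with $\omega(x)\succeq x$.
- *Dominance.* Add $C$ to $\mathcal D$ if a witness $\omega$ maps each such $x$ into $\bigcap\mathcal C$ with $\omega(x)\succ x$.
- *Transfer.* Move a constraint from $\mathcal D$ to $\mathcal C$.
- *Deletion.* Remove a derived constraint, or a core constraint implied by the rest of the core. If all lists are empty, a core constraint may also be removed if redundance rederives it from the rest.
- *Tree exchange.* If $\mathcal D=\emptyset$, install any consistent tree.
- *Shrinkage and extension.* Decrease $\epsilon$, or introduce a new variable.

In [6], the side conditions of these rules are semantic. To obtain checkable certificates, we have to say how they are justified. We call a Boolean combination of polynomial inequalities with integer coefficients an *open formula*. A *subproof* of an open formula is a finite tree that branches on disjunctions $p\le0\lor p\ge1$ with $p\in\mathbb Z[x]$, such that at each leaf the branching decisions imply the formula over the reals. The leaves are certified by Positivstellensatz identities [19]. Conclusions are proved one at a time from the premises they need, and a conclusion that is itself a premise needs no proof.

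**Definition 1.** In a *polynomial certificate*, all variables are integer and $\epsilon=1$. Constraints are polynomial inequalities or implications between them, and witnesses are polynomial maps, all with integer coefficients. Each tree comes with an integer $U\ge1$ as the bound in (T6), and with a set of *two-sided* variables, which satisfy $|x_j|\le U$ on the core. All other variables are *one-sided*. These bounds and all other side conditions have subproofs. The *level* of the certificate is the largest number of one-sided entries in any of its lists.

New variables are continuous in [6]. They can be introduced at the start and made integer by redundance, with the witness that sets them to zero. Note that lists of binary variables have level zero, whatever their length.

We call a certificate *plain* if it has three further properties. All trees are single nodes. All dominance witnesses permute the coordinates. Each added constraint is a linear inequality, an implication between two of these, or one half of a product equation $w=w'w''$.

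*Theories.* We use the language of ordered rings, and identify a model of arithmetic with the ring whose nonnegative part it is; see [9] for background. Let $\mathrm{EA}_0=\mathrm{DOR}$ be the theory of discretely ordered commutative rings. By Lem. 6 in the appendix, an open formula has a subproof if and only if DOR proves it.

Let $\mathrm{EA}_1=\mathrm{EA}$ be elementary arithmetic, $I\Delta_0+\exp$. For $\ell\ge1$, the theory $\mathrm{EA}_{\ell+1}$ extends $\mathrm{EA}_\ell$ by one round of the $\Sigma_1$ induction rule. That is, we add $\forall x\,\forall t\ge0\ \theta(x,t)$ whenever $\theta$ is $\Sigma_1$ and $\mathrm{EA}_\ell$ proves both $\theta(x,0)$ and $t\ge0\land\theta(x,t)\to\theta(x,t+1)$.

Equivalently, $\mathrm{EA}_\ell$ is EA plus the totality of $F_\ell$, where $F_1(x)=2^x$ and $F_{\ell+1}(x)=F_\ell^{(x)}(x)$. Its provably total functions form the Grzegorczyk class $\mathcal E^{\ell+2}$, and the union of these theories is primitive recursive arithmetic, PRA [2,16].

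Put $\langle x\rangle=2+\sum_i x_i^2$. The theory $IE_1$ is DOR with induction on $t\ge0$ for formulas $\exists y\,\theta(x,t,y)$, where $\theta$ is open and includes a bound $\langle y\rangle\le\langle x,t\rangle^d$. Let $\varphi(a,b,x,y)$ be the formula
$$a\ge2,\quad 0\le x\le y,\quad x^2+y^2-2axy=1,\quad x\equiv b,\ \ y\equiv b+1 \pmod{a-1},$$
with the congruences expressed by existentially quantified quotients. Let $E$ be the sentence $\forall a\ge2\ \forall b\ge0\ \exists x,y\ \varphi(a,b,x,y)$. We use three published results.

- **(F1)** In EA, every $\Sigma_1$ formula is equivalent to an existential formula [7].
- **(F2)** $IE_1+E$ proves EA [12].
- **(F3)** For $\ell\ge1$, $\mathrm{EA}_{\ell+1}$ proves the consistency of $\mathrm{EA}_\ell$ [2].

**Theorem 1.** *For a finite system $P$ of polynomial inequalities and $\ell\ge0$, the following are equivalent:*

*(a) $P$ has a refutation of level at most $\ell$.*

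*(b) $\mathrm{EA}_\ell$ proves that $P$ has no solution.*

*(c) $P$ has a plain refutation of level at most $\ell$ with one dominance step.*

*In particular, $P$ has a refutation if and only if PRA proves it infeasible.*

The proof occupies Secs. 3 and 4.

**Corollary 1.** *For every $\ell\ge0$, some system of quadratic inequalities has a refutation of level $\ell+1$, but none of level at most $\ell$.*

*Proof.* For $\ell=0$, take $x,y\ge1$ and $x^2=2y^2$. These constraints imply $y<x<2y$. One dominance step with the list $(-y)$ and the witness $(x,y)\mapsto(2y-x,x-y)$ derives the contradiction. On the other hand, following Shepherdson [17], consider the polynomials in $\mathbb Z[\sqrt2][t]$ with integer constant term, ordered by the sign of the leading coefficient. They form a model of DOR in which $(\sqrt2\,t,t)$ is a solution.

For $\ell\ge1$, by (F1) the inconsistency of $\mathrm{EA}_\ell$ is equivalent in EA to the solvability of an open formula. We name its subterms and truth values by new variables. This gives a quadratic system, since the truth value $w$ of $w'\ge0$ is defined by $0\le w\le1$ and $(2w-1)w'\ge1-w$. By (F3), $\mathrm{EA}_{\ell+1}$ proves this system infeasible. By Gödel's second incompleteness theorem, $\mathrm{EA}_\ell$ does not. ∎

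## 3 Phases and Ranks

The soundness proof in [6] iterates, at every dominance step, the repair procedure for all earlier steps. Formalized directly, it would need more nested inductions with every step. We instead treat all steps under one tree together.

Assume that all variables are introduced at the start, and cut the refutation into *phases* at its tree exchanges. For a phase, let $S$ and $S'$ be the sets $\bigcap(\mathcal C\cup\mathcal D)$ at its beginning and its end. Since $\mathcal D=\emptyset$ at the beginning, the tree is consistent on $S$. A *rank* is a map $\rho$ from $S$ to nonnegative integer vectors such that $y\succeq x$ implies $\rho(y)\le\rho(x)$, and $y\succ x$ implies $\rho(y)<\rho(x)$. Ranks are always compared lexicographically.

Define $h(x)$ by passing once through the phase with a current point $y$, initially $x$. At a redundance step whose constraint $y$ violates, replace $y$ by $\omega(y)$. At a dominance step whose constraint $y$ violates, stop and return $\omega(y)$. If the end of the phase is reached, return $y$.

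**Lemma 1.** *Let $\rho$ be a rank and $x\in S$. Then $h(x)\in S'$, or else $h(x)\in S$ and $\rho(h(x))<\rho(x)$.*

*Proof.* By induction over the steps, $y$ satisfies the current $\mathcal C\cup\mathcal D$ until the pass stops. So if it does not stop, then $h(x)\in S'$. If it stops, then $\succ$ is nonempty, and hence some list is nonempty. In such a phase, deletions do not enlarge $\bigcap\mathcal C$, which therefore stays inside $S$. Redundance steps do not increase $\rho(y)$, and the final dominance step decreases it. ∎

A map is *piecewise polynomial* if it is given by finitely many integer polynomial maps, selected by open formulas. For each such map $g$ there is a $d\ge1$ such that DOR proves $\langle g(x)\rangle\le\langle x\rangle^d$.

**Lemma 2.** *Each phase of a polynomial certificate of level at most $\ell$ has a piecewise polynomial rank $(\rho_0,\dots,\rho_\ell)$ in which $\rho_0$ is bounded by a constant $c$.*

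*Proof.* Let $n$ be the number of variables and $K=2U+1$. For $x\in S$, consider the digits $U-\sigma_{\operatorname{leaf}(x)}(x)_i$. They are nonnegative, and those of two-sided variables are less than $K$. Cut the digit sequence before each one-sided entry. This gives a possibly empty block $0$, followed by at most $\ell$ further blocks. If block $j$ has digits $d_1,\dots,d_m$, put $\rho_j(x)=\sum_i d_iK^{n-i}$. Missing blocks have value zero. Then $\rho_0<K^n$.

If $y\succ x$, then by (T5) the first difference between their digits lies in a common prefix of their lists. Earlier blocks agree. In the block of the difference, all later digits are less than $K$. Hence $\rho(y)<\rho(x)$. If $y\succeq x$ but not $y\succ x$, then their last common node is a leaf by (T7), and $\rho(y)=\rho(x)$. ∎

*Proof of Thm. 1, (a)⇒(b).* For a fixed phase, $h$ is piecewise polynomial. The proofs of Lems. 1 and 2 use only the side conditions, so both lemmas hold in every model of DOR. It suffices to prove in $\mathrm{EA}_\ell$ that $S\ne\emptyset$ implies $S'\ne\emptyset$.

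For $0\le j\le\ell$, let $\tau_j=(\rho_0,\dots,\rho_{\ell-j})$. We show that $\mathrm{EA}_j$ proves
$$\Lambda_j:\qquad\forall x\in S\ \exists y\ \big[\,y\in S'\ \lor\ (y\in S\land\tau_j(y)<\tau_j(x))\,\big].$$
Lem. 1 gives $\Lambda_0$. For $j<\ell$, let $e$ be the last unit vector, and consider
$$x\in S\to\exists y\ \big[\,y\in S'\ \lor\ (y\in S\land\tau_j(y)\le\tau_j(x)-te)\,\big].\tag{1}$$
This holds for $t=0$, and $\Lambda_j$ gives the step from $t$ to $t+1$.

If $j\ge1$, the induction rule yields (1) for all $t\ge0$ in $\mathrm{EA}_{j+1}$. If $j=0$, the step either keeps $y$ or replaces it by $h(y)$, so we may add the bound $\langle y\rangle\le\langle x\rangle^{d^t}$. The induction is then available in EA, which has induction for formulas with exponentially bounded quantifiers. In both cases, taking $t=\rho_{\ell-j}(x)+1$ gives $\Lambda_{j+1}$, because ranks are nonnegative.

Finally, at most $c+1$ applications of $\Lambda_\ell$ lead from a point of $S$ to a point of $S'$. ∎

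## 4 Descents and Their Closure Properties

A $\forall\exists$ *sentence* has the form $\forall x\,\exists y\,\psi(x,y)$ with $\psi$ open and possibly empty tuples $x,y$.

**Definition 2.** A *descent of level $\ell$* for such a sentence consists of an open *invariant* $I(x,u)$, a constant $c\in\mathbb N$, and four piecewise polynomial maps: a *start* $u^0(x)$, a *step* $s(x,u)$, an *output* $o(x,u)$, and a *rank* $r(x,u)=(r_0,\dots,r_\ell)$. DOR must prove:

- **(D1)** $I(x,u^0(x))$.
- **(D2)** If $I(x,u)$, then all $r_i(x,u)\ge0$, and $r_0(x,u)\le c$.
- **(D3)** If $I(x,u)$ and $\lnot\psi(x,o(x,u))$, then $I(x,s(x,u))$ and $r(x,s(x,u))<r(x,u)$.

The descent is *bounded* if DOR also proves $I(x,u)\to\langle u\rangle\le\langle x\rangle^d$ for some $d$. Let $R_\ell$ be the set of sentences with a descent of level $\ell$, and $R_{\rm b}$ the set of those with a bounded descent of any level.

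Padding the rank shows that $R_\ell\subseteq R_{\ell+1}$. Moreover,
$$R_{\rm b}\subseteq R_1.\tag{2}$$
Indeed, in a bounded descent all $r_i$ are less than a fixed power $Q$ of $\langle x\rangle$, so we may use the rank $(0,\sum_i r_iQ^{\ell-i})$.

*Logical consequence.* Running finitely many descents one after another affects only the bounded coordinate $r_0$. Together with Herbrand's theorem, this gives the following lemma, proved in Sec. A.2.

**Lemma 3.** *Let $R$ be $R_\ell$ or $R_{\rm b}$. Every $\forall\exists$ consequence of $\mathrm{DOR}+R$ lies in $R$.*

*Iteration.* Repeating a descent a variable number of times costs one level. For open $\theta$, consider the sentences
$$\forall x,t,y\ \exists y'\ \big(t\ge0\land\theta(x,t,y)\to\theta(x,t+1,y')\big),\tag{3}$$
$$\forall x,t,y\ \exists y'\ \big(t\ge0\land\theta(x,0,y)\to\theta(x,t,y')\big).\tag{4}$$

**Lemma 4.** *If (3) lies in $R_\ell$, then (4) lies in $R_{\ell+1}$. If (3) lies in $R_{\rm b}$ and DOR proves $\theta(x,t,y)\to\langle y\rangle\le\langle x,t\rangle^d$, then (4) lies in $R_{\rm b}$.*

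*Proof.* Take a descent $(I,c,u^0,s,o,r)$ for (3). The new descent has input $(x,t,y)$ and state $(i,v,u)$. If the premise of (4) fails, every output is correct, and we fix the state and the rank to zero. Otherwise, we use the invariant
$$0\le i\le t\ \land\ \theta(x,i,v)\ \land\ I(x,i,v,u),$$
the start $(0,y,u^0(x,0,y))$, the output $v$, and the rank
$$\big(0,\ (c+1)(t-i)+r_0,\ r_1,\dots,r_\ell\big).$$

If the output is incorrect, then $i<t$. Let $v'=o(x,i,v,u)$. If $\theta(x,i+1,v')$ holds, we move to $(i+1,v',u^0(x,i+1,v'))$. The rank decreases because $0\le r_0\le c$. Otherwise, we replace $u$ by $s(x,i,v,u)$, and (D3) for the given descent applies.

Under the hypotheses of the second claim, the invariant bounds $i$, $v$, and $u$ in turn by powers of $\langle x,t\rangle$. ∎

*Bounded induction.* By (2), bounded iterations can be nested to any depth within level one. In Sec. A.2 we deduce:

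**Lemma 5.** *Every $\forall\exists$ consequence of $IE_1$ lies in $R_{\rm b}$.*

*Exponential growth.* The axiom $E$ needs an unbounded descent, and calling it inside an induction would cost a second level. We avoid this by computing a few very large Pell solutions first. Below these, all needed instances of $E$ follow by bounded induction.

**Theorem 2.** *For every $\ell\ge0$, all $\forall\exists$ consequences of $\mathrm{EA}_\ell$ lie in $R_\ell$.*

*Proof.* The case $\ell=0$ is contained in Lem. 3.

Let $\ell=1$. For $a\ge2$, DOR proves $\varphi(a,0,0,1)$ and
$$\varphi(a,b,x,y)\to\varphi(a,b+1,y,2ay-x).\tag{5}$$
Thus $E\in R_1$ by Lems. 3 and 4.

Suppose that EA proves $\forall x\,\exists y\,\psi$. We claim that $IE_1$ is inconsistent with the following sentences in new constants $x,m_i,n_i$:
$$\forall y\,\lnot\psi(x,y),\qquad n_0=\langle x\rangle,\qquad\varphi(n_i+2,\,n_i,\,m_i,\,n_{i+1})\quad(i\ge0).$$
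In a model, Lem. 8 gives $n_{i+1}\ge n_i^2$. Hence the elements bounded in absolute value by some $n_i$ form a convex subring $N$, which contains $x$. Bounded formulas have the same truth values in $N$ as in the whole model. Induction up to any given element is therefore inherited, and $N\models IE_1$. By Lem. 8 again, $N\models E$. By (F2), $N$ contains a $y$ with $\psi(x,y)$. This proves the claim.

By compactness, $IE_1$ proves for some $k$ that
$$\forall x,m,n\ \Big(n_0=\langle x\rangle\land\bigwedge_{i<k}\varphi(n_i+2,n_i,m_i,n_{i+1})\to\exists y\,\psi(x,y)\Big).$$
In prenex form this is a $\forall\exists$ sentence, and it lies in $R_1$ by Lem. 5 and (2). Together with $E$, it implies $\forall x\,\exists y\,\psi$. Lem. 3 completes the case $\ell=1$.

Now assume the theorem for some $\ell\ge1$. By Lem. 7, $\mathrm{DOR}+R_\ell$ proves $\mathrm{EA}_\ell$. Consider an application of the induction rule over $\mathrm{EA}_\ell$. By (F1), we may take its formula to be $\exists y\,\theta(x,t,y)$ with $\theta$ open. Then (3) lies in $R_\ell$, so (4) lies in $R_{\ell+1}$. Together with the base case, (4) implies the conclusion of the rule. Thus $\mathrm{DOR}+R_{\ell+1}$ proves $\mathrm{EA}_{\ell+1}$, and Lem. 3 applies. ∎

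*Compilation.* It remains to express a descent by the rules of Sec. 2. As in [13], we compute the next state in variables that do not occur in the core.

**Theorem 3.** *Let $\forall x\,\exists y\,\psi$ lie in $R_\ell$. There is a finite set $\Gamma(x,w)$ of constraints that implies $\psi(x,y)$ in DOR, for a subtuple $y$ of $w$, with the following property. In any configuration with $\mathcal D=\emptyset$, and for any tuple $x$ of its variables, $\Gamma(x,w)$ can be added to the core, with $w$ new. The derivation is plain, has level at most $\ell$, uses one dominance step, and ends with $\mathcal D=\emptyset$. Up to variable names, it does not depend on the configuration.*

*Proof.* Piecewise polynomial maps and truth values of open formulas are computed by circuits with affine gates, product gates, and tests $w=[w'\ge0]$. We define a gate $w=p$ of the first two kinds by $w\le p$ and $w\ge p$. We define a test by four implications, which force $w=1$ if $w'\ge0$ and $w=0$ if $w'\le-1$.

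For a new variable $w$, each defining constraint can be added by redundance. The witness overwrites $w$ by $p$, or by the constant that belongs to the premise of the implication. It affects neither the other constraints nor the order.

Fix a descent. Let $K(x,u;v)$ define a circuit with inputs $x,u$ and gates $v$. Among these are separate gates
$$\iota=[I(x,u)],\qquad y=o(x,u),\qquad\kappa=[\psi(x,y)],\qquad\rho_i=r_i(x,u).$$
The derivation has three stages.

1. Install the trivial tree. Introduce free variables $u$ and the circuit $K(x,u;v)$. Introduce auxiliary gates for $u'=u^0(x)$ and a copy $K(x,u';v')$. Add $\iota\ge1$ by redundance, with the witness that overwrites $(u,v)$ by $(u',v')$. This is valid by (D1). Delete the auxiliary constraints, and transfer $K(x,u;v)$ and $\iota\ge1$.
2. Install a single node with the list $(-\rho_0,\dots,-\rho_\ell)$. By (D2), this tree is consistent and $\rho_0$ is two-sided.
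3. Introduce auxiliary gates for $u''=s(x,u)$ and a copy $K(x,u'';v'')$, keeping their constraints in $\mathcal D$. Add $\kappa\ge1$ by dominance, with the witness that exchanges $(u,v)$ and $(u'',v'')$. The only core constraints affected are those from stage 1, so this is valid by (D3). Delete the auxiliary constraints and transfer $\kappa\ge1$.

Take $\Gamma=K(x,u;v)\cup\{\iota\ge1,\kappa\ge1\}$. All side conditions hold in DOR, so they have subproofs by Lem. 6. ∎

*Proof of Thm. 1, (b)⇒(c).* By Thm. 2, the sentence $\forall x\,\lnot P(x)$ lies in $R_\ell$. Thm. 3 adds constraints that imply $\lnot P(x)$, and one implication step gives the contradiction. Since (c)⇒(a) is trivial, Thm. 1 follows. ∎

For $\ell\ge1$, the theorem is robust under the choice of subproofs. The argument of Sec. 3 is unchanged if every side condition provable in EA is accepted.

## 5 Certificates for Binary Programs

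Every infeasible binary program has a refutation, so here the question is one of size. We identify a CNF with the binary program formed by its clause inequalities. A proof system *p-simulates* another if refutations in the latter can be translated into the former in polynomial time.

### 5.1 Certificates with Product Variables

Thms. 2 and 3 turn each $\forall\exists$ theorem of $\mathrm{EA}_\ell$ into a derived rule of constant size. Applied to the soundness of another proof system, this gives the following result, proved in Sec. A.2.

**Theorem 4.** *Let $\ell\ge1$, and let $Q$ be a refutation system for CNFs, checkable in polynomial time, whose soundness is provable in $\mathrm{EA}_\ell$. Then plain certificates of level at most $\ell$ p-simulate $Q$.*

Level one already covers the full quantified propositional calculus $G$, because its soundness proof only involves truth tables of exponential size.

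### 5.2 Linear Certificates

A *linear certificate* is one in the mixed-integer setting of [6, Sec. 4]. Variables may be continuous and unbounded. Constraints are integrality conditions, rational linear inequalities, or implications between such inequalities. Branching constraints are linear, witnesses are rational affine maps, $\epsilon$ is rational, and each tree carries an integer bound $U$ for (T6).

We use Buss's theory $T^1_2$, which formalizes polynomial-time reasoning together with induction and minimization for NP predicates. Side conditions may be justified in any format that is checkable in polynomial time and whose soundness at rational points is provable in $T^1_2$. This includes aggregation, rounding, and branching as in [4], since a given point can be followed through such a derivation in polynomial time.

**Theorem 5.** *As refutations of CNFs, linear certificates are p-simulated by $G_1$, whatever the number of one-sided entries. Hence they are p-simulated by the pseudo-Boolean system of [3].*

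*Proof.* The system $G_1$ p-simulates every proof system whose soundness is provable in $T^1_2$ [14]. It is in turn p-simulated by the system of [3], by [13, Thm. 4]. We therefore prove the soundness of a linear certificate $\pi$ within $T^1_2$.

Choose a positive integer $f$ of polynomial bit size such that $1/f$ is at most every $\epsilon$ in $\pi$. In a phase, put
$$\rho(x)_i=fU-\big\lfloor f\,\sigma_{\operatorname{leaf}(x)}(x)_i\big\rfloor,$$
padded with zeros to a common length. An increase by at least $\epsilon$ increases the floor. So $\rho$ is a rank, by (T5) and (T7) as in Lem. 2.

Call a rational point *small* if it obeys the polynomial bound on bit size from Lem. 10. Suppose that $S$ contains a small point. Choose a small $x\in S$ of least rank. This is possible in $T^1_2$, since the ranks of small points can be encoded, in order, by numbers of polynomial length.

When points are stored with a common denominator, each affine witness adds a number of bits that is polynomial in $|\pi|$. Thus $h(x)$ is computable in polynomial time, and the proof of Lem. 1 is an induction on a polynomial-time predicate.

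Suppose that $h(x)\in S$ and $\rho(h(x))<\rho(x)$. Apply Lem. 10 with the list of $\operatorname{leaf}(h(x))$. It gives a small point of $S$ with the same leaf and with rank at most $\rho(h(x))$, contrary to the choice of $x$. Hence $h(x)\in S'$, and Lem. 10 with the empty list gives a small point of $S'$.

A satisfying assignment, padded with zeros, is a small point for the first phase. The existence of a small point is an NP predicate. By induction over the phases, the last set $S'$ is nonempty, although its constraints include $0\ge1$. ∎

Together, Thms. 4 and 5 show that a polynomial-time procedure for linearizing level-one certificates of binary programs would make $G_1$ p-simulate $G$, and indeed every system that is provably sound in EA.

## 6 Outlook

The number of one-sided entries determines which polynomial integer programs can be refuted. The shape of the trees and the number of dominance steps do not matter for this question.

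Three questions remain open here. (a) Thm. 1 concerns integer variables, and we have not treated continuous variables under nonlinear constraints. (b) For $\ell\ge1$, the separating programs encode consistency statements, and examples from optimization would be more informative. (c) Thm. 5 uses the lexicographic form of the order. We do not know whether it extends to the more general orders proposed in [6, Sec. 5].

## References

1. Avigad, J.: Saturated models of universal theories. Ann. Pure Appl. Logic 118 (2002)
2. Beklemishev, L.D.: Induction rules, reflection principles, and provably recursive functions. Ann. Pure Appl. Logic 85 (1997)
3. Bogaerts, B., Gocht, S., McCreesh, C., Nordström, J.: Certified dominance and symmetry breaking for combinatorial optimisation. J. Artif. Intell. Res. 77 (2023)
4. Cheung, K.K.H., Gleixner, A., Steffy, D.E.: Verifying integer programming results. In: IPCO (2017)
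5. Demirović, E., Flippo, M., Marijnissen, I., Pit-Claudel, C.: Sound and complete proof certification of constraint programming solvers. arXiv:2612.38733 (2026)
6. van Doornmalen, J., Eifler, L., Gleixner, A., Hojny, C.: A proof system for certifying symmetry and optimality reasoning in integer programming. arXiv:2311.03877 (2023)
7. Gaifman, H., Dimitracopoulos, C.: Fragments of Peano's arithmetic and the MRDP theorem. In: Logic and Algorithmic, Monogr. Enseign. Math. 30 (1982)
8. von zur Gathen, J., Sieveking, M.: A bound on solutions of linear integer equalities and inequalities. Proc. Amer. Math. Soc. 72 (1978)
9. Hájek, P., Pudlák, P.: Metamathematics of First-Order Arithmetic. Springer (1993)
10. Jeroslow, R.G.: There cannot be any algorithm for integer programming with quadratic constraints. Oper. Res. 21 (1973)
11. Kaye, R.: Parameter-free universal induction. Z. Math. Logik Grundlag. Math. 35 (1989)
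12. Kaye, R.: Diophantine induction. Ann. Pure Appl. Logic 46 (1990)
13. Kołodziejczyk, L.A., Thapen, N.: The strength of the dominance rule. In: SAT (2024). arXiv:2406.13657
14. Krajíček, J., Pudlák, P.: Quantified propositional calculi and fragments of bounded arithmetic. Z. Math. Logik Grundlag. Math. 36 (1990)
15. Meyer, A.R., Ritchie, D.M.: The complexity of loop programs. In: ACM National Conference (1967)
16. Parsons, C.: On a number theoretic choice schema and its relation to induction. In: Intuitionism and Proof Theory (1970)
17. Shepherdson, J.C.: A non-standard model for a free variable fragment of number theory. Bull. Acad. Polon. Sci. 12 (1964)
18. Soltys, M., Cook, S.: The proof complexity of linear algebra. Ann. Pure Appl. Logic 130 (2004)
19. Stengle, G.: A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. Math. Ann. 207 (1974)
20. Tzameret, I., Cook, S.A.: Uniform, integral, and feasible proofs for the determinant identities. J. ACM 68 (2021)

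## A Auxiliary Results and Deferred Proofs

### A.1 Auxiliary Results

The first two lemmas are standard. We include their short proofs.

**Lemma 6.** *An open formula has a subproof if and only if DOR proves it.*

*Proof.* Given a subproof, every point in a model of DOR follows some branch to a leaf. The implication at that leaf holds over the reals. Hence it holds in every real closed field, and so in every ordered ring.

Conversely, suppose that there is no subproof. Then, for every finite set of polynomials, some real point violates the formula while none of the polynomials takes a value in $(0,1)$. By compactness, some ordered field contains a point $a$ with this property for all of $\mathbb Z[x]$. The ring $\mathbb Z[a]$ is discretely ordered, and the formula fails in it. ∎

**Lemma 7.** *For $\ell\ge1$, $\mathrm{EA}_\ell$ is axiomatized by its $\forall\exists$ consequences.*

*Proof.* Let $T$ be the set of $\forall\exists$ consequences of EA. We show by induction that each bounded formula is equivalent in $T$ to both an existential and a universal formula. Atoms and Boolean connectives are immediate.

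A formula that starts with a bounded existential quantifier has an existential equivalent $\alpha$ by the induction hypothesis. By (F1) applied to its negation, EA proves $\alpha\leftrightarrow\beta$ for some universal $\beta$. The universal closure of this equivalence has $\forall\exists$ form, so $T$ proves it. Bounded universal quantifiers are dual.

Thus every $\Pi_2$ sentence is equivalent in $T$ to a $\forall\exists$ sentence. Since $\mathrm{EA}_\ell$ has $\Pi_2$ axioms, the lemma follows. ∎

The next lemma shows that one large Pell solution bounds all smaller ones. We run its recurrence backwards while running the smaller recurrence forwards.

**Lemma 8.** *$IE_1$ proves the following. If $n\ge2$ and $\varphi(n+2,n,X,Y)$, then $Y\ge n^2$, and for all $2\le a\le n$ and $0\le b\le n$ there are $x,y\le Y$ with $\varphi(a,b,x,y)$.*

*Proof.* Put $\alpha=n+2$, and suppose that $\varphi(\alpha,j,p,q)$ holds with $1\le j\le n$. From $p\ge0$ and $p\equiv j\pmod{n+1}$ we get $p\ge j\ge1$. The number $p'=2\alpha p-q$ satisfies $p'q=p^2-1$, so $0\le p'<p$. Moreover, $p'^2+p^2-2\alpha p'p=p^2-p'q=1$, and $p'\equiv2p-q\equiv j-1\pmod{n+1}$. Hence
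$$\varphi(\alpha,j-1,p',p)\qquad\text{and}\qquad q=2\alpha p-p'\ge2np.\tag{6}$$
For $j=n$, this gives $Y\ge2nX\ge n^2$.

We show by induction on $b\le n$ that there are $x,y,p,q\in[0,Y]$ with
$$\varphi(a,b,x,y),\qquad\varphi(\alpha,n-b,p,q),\qquad yq\le Y.$$
The quotients in the congruences are bounded as well, so this induction is available in $IE_1$. For $b=0$, take $(0,1,X,Y)$. For $b<n$, pass to $(y,\,2ay-x,\,p',\,p)$ using (5) and (6). Then $(2ay-x)p\le2nyp\le yq\le Y$. Since $p\ge1$, all four new numbers lie in $[0,Y]$. ∎

Small solutions of integer programs are classical [8]. We need a monotone version with a proof in $T^1_2$. Cofactor expansion and Cramer's rule over $\mathbb Z$ are provable there [18,20]. The determinant is a polynomial-time function, so its bit size is provably polynomial.

**Lemma 9.** *$T^1_2$ proves the following for integer $A,b,y$. If $Ay\ge b$, then some integer $y'$, of bit size polynomial in that of $(A,b)$, satisfies $b\le Ay'\le Ay$ componentwise.*

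*Proof.* Split $y$ into its positive and negative parts and add slack variables. This gives a nonnegative integer solution of $Mz=b$, where $M=(A,-A,-I)$ has $n$ columns. Among the nonnegative integer solutions componentwise below this one, let $z$ have the least sum of entries. It suffices to bound $z$.

Let $H\ge2$, of polynomial bit size, bound $n$ and the absolute values of all $b_i$ and all minors of $M$. Put $K=4H^4$. One of the intervals $(K^i,K^{i+1}]$ with $0\le i\le n$ contains no entry of $z$. Let $\lambda$ be its left endpoint, and let $J=\{j:z_j>\lambda\}$. We show that $J$ is empty.

Suppose not. Then $z_j>4H^4\lambda$ for $j\in J$, whereas $\|M_Jz_J\|_\infty\le H+nH\lambda\le2H^2\lambda$. Choose a nonsingular square submatrix of $M_J$ of maximum order, possibly empty. Let $B$ be its column set and $\Delta\ge1$ the absolute value of its determinant.

For $j\in J\setminus B$, Cramer's rule gives an integer vector $g^j$ supported on $B\cup\{j\}$, with $g^j_j=\Delta$ and $\|g^j\|_\infty\le H$, that is annihilated by the chosen rows. Its product with any other row is, up to sign, a minor of larger order. Hence $M_Jg^j=0$. Put
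$$w=z_J-\sum_{j\in J\setminus B}\frac{z_j}{\Delta}\,g^j,\qquad r=\sum_{j\in J\setminus B}\Big\lfloor\frac{z_j}{2\Delta}\Big\rfloor g^j.$$
The vector $w$ is supported on $B$ and satisfies $M_Jw=M_Jz_J$. By Cramer's rule, $\|w\|_\infty\le2H^4\lambda$. Therefore
$$\|z_J/2-r\|_\infty\le H^4\lambda+H^2\le2H^4\lambda,$$
so $0<r_j<z_j$ for all $j\in J$. Subtracting $r$ from $z_J$ contradicts the minimality of $z$. ∎

**Lemma 10.** *$T^1_2$ proves the following, with $\pi$ and $f$ as in the proof of Thm. 5. Let $y$ be a rational point, and let $\sigma$ be a list such that all entries of $\sigma(y)$ are at most a bound $U$ from $\pi$. Then there is a rational point $y'$, of bit size polynomial in $|\pi|$, that satisfies exactly the same inequalities and integrality conditions of $\pi$ as $y$, and has $\lfloor f\sigma(y')_i\rfloor\ge\lfloor f\sigma(y)_i\rfloor$ for all $i$.*

*Proof.* Scale the inequalities of $\pi$ to the form $a^Tx\le\beta$ with integer data. Let $L$ consist of their vectors $a$, the unit vectors, and $f$ times the unit vectors. Write $y=k+w/d$, where $k=\lfloor y\rfloor$, the vector $w$ is integer, and $d\ge1$.

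We first shorten the fractional part. For $a\in L$, put $c_a=\lfloor a^Tw/d\rfloor$, so that $|c_a|\le\|a\|_1$. The pair $(w,d)$ satisfies $d\ge1$ and, for each $a$, either
$$a^Tw=c_ad\qquad\text{or}\qquad c_ad+1\le a^Tw\le(c_a+1)d-1.$$
Lem. 9 gives a solution $(w',d')$ of the same system that has polynomial bit size. For every integer vector $k'$ and every $a\in L$, the numbers $a^T(k'+w/d)$ and $a^T(k'+w'/d')$ then have the same floor and the same ceiling.

Next we shorten the integer part. The inequality $a^Tx\le\beta$ holds at $k'+w/d$ if and only if $a^Tk'\le\beta-\lceil a^Tw/d\rceil$. Requiring the same truth values as at $y$ is therefore a system of integer inequalities in $k'$, of polynomial bit size. Add the rows $-\sigma(k')_i\ge-U-1$. The vector $k$ solves this system. By Lem. 9, so does a vector $k'$ of polynomial bit size with $\sigma(k')_i\ge\sigma(k)_i$ for all $i$. The point $y'=k'+w'/d'$ has the required properties. ∎

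### A.2 Deferred Proofs

**Proof of Lem. 3 (Logical Consequence).** Suppose that $\mathrm{DOR}+R$ proves $\forall x\,\exists y\,\psi$, and treat $x$ as a tuple of constants. We proceed in countably many rounds. In each round, for every sentence $\forall x'\,\exists y'\,\chi$ in $R$ and every tuple $p$ of polynomials in the existing constants, we add new constants $e$ and the axiom $\chi(p,e)$. Finally, we add $\lnot\psi(x,q)$ for every tuple $q$ of polynomials in the constants.

These axioms are inconsistent with DOR, since otherwise the subring generated by the constants would satisfy both $R$ and $\forall y\,\lnot\psi(x,y)$. By compactness, there are sentences $\forall x^i\,\exists y^i\,\psi_i$ in $R$, polynomial maps $p_i$, and a piecewise polynomial map $q$ such that DOR proves
$$\bigwedge_{i=1}^k\psi_i\big(p_i(x,y^1,\dots,y^{i-1}),\,y^i\big)\ \to\ \psi\big(x,q(x,y^1,\dots,y^k)\big).\tag{7}$$
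If $k=0$, the output $q$ is always correct, and no state is needed. Otherwise, take descents $(I_i,c,u_i^0,s_i,o_i,r^i)$ for these sentences, with a common level and a common constant $c$.

The new state is $(j,u_1,\dots,u_k)$. Abbreviate recursively $x^i=p_i(x,y^1,\dots,y^{i-1})$ and $y^i=o_i(x^i,u_i)$. The invariant states that $1\le j\le k$, that $I_i(x^i,u_i)$ holds for $i\le j$, that $\psi_i(x^i,y^i)$ holds for $i<j$, and that $u_i=0$ for $i>j$. We start with $j=1$ and $u_1=u_1^0(x^1)$. The output is $q$, and the rank is
$$r^j(x^j,u_j)+\big((k-j)(c+1),0,\dots,0\big).$$

Suppose that the output is incorrect. If $\psi_j(x^j,y^j)$ fails, we apply $s_j$ to $u_j$. If it holds, then $j<k$ by (7), and we initialize $u_{j+1}$ and increase $j$. Both moves preserve the invariant and decrease the rank. If the given descents are bounded, then induction on $i$ bounds $x^i$, $u_i$, and $y^i$ by powers of $\langle x\rangle$. ∎

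**Proof of Lem. 5 (Bounded Induction).** We use the saturation method described in [1]. Suppose that $\forall x\,\exists y\,\psi$ is not in $R_{\rm b}$. By Lem. 3, the theory $\mathrm{DOR}+R_{\rm b}+\forall y\,\lnot\psi(a,y)$ with new constants $a$ is consistent.

Add countably many further constants, and run through all $\exists\forall$ sentences of the extended language. Whenever such a sentence is consistent with the current theory, add a universal instance of it with fresh constants as witnesses. In a model of the union, let $N$ be the subring generated by the constants. Then every element of $N$ is named by a constant, and $N$ satisfies $R_{\rm b}$, $\forall y\,\lnot\psi(a,y)$, and all added sentences.

If a $\forall\exists$ sentence with constants is true in $N$, then its negation was rejected during the construction. So it follows from $\mathrm{DOR}+R_{\rm b}$ and finitely many universal sentences true in $N$.

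It remains to show that $N\models IE_1$. Let $\theta$ be as in the definition of $IE_1$, and suppose that the base case and the induction step for $\exists y\,\theta(p,t,y)$ hold in $N$. The induction step is a $\forall\exists$ sentence. After enlarging the tuple $p$ of constants, we thus find an open formula $\delta$ such that $N\models\forall z\,\delta(p,z)$ and $\mathrm{DOR}+R_{\rm b}$ proves
$$\forall x,t,y\ \exists y',z\ \big(t\ge0\land\theta(x,t,y)\to\theta(x,t+1,y')\lor\lnot\delta(x,z)\big).$$

By Lem. 3, this sentence has a bounded descent. When $\theta(x,t,y)$ and the invariant hold, the output of that descent satisfies $\langle z\rangle\le\langle x,t\rangle^e$ for some fixed $e$. So the same descent works with $\lnot\delta(x,z)$ replaced by
$$\beta(x,t,z):\quad\lnot\delta(x,z)\ \land\ \langle z\rangle\le\langle x,t\rangle^e.$$

Let $\theta^*(x,t,y,z)$ be the formula $(\theta(x,t,y)\land z=0)\lor(\beta(x,t,z)\land y=0)$. It bounds $\langle y,z\rangle$ by a power of $\langle x,t\rangle$. For $t\ge0$, the formula $\beta(x,t,z)$ implies $\beta(x,t+1,z)$. Hence (3) for $\theta^*$ lies in $R_{\rm b}$ by Lem. 3. By Lem. 4, so does (4) for $\theta^*$, which is therefore true in $N$. Since $\beta(p,t,z)$ is always false in $N$, we obtain $\exists y\,\theta(p,t,y)$ for all $t\ge0$. ∎

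**Proof of Thm. 4 (Simulation).** Consider a CNF in $x_0,\dots,x_{n-1}$. Write the literal $x_i$ as the word $0^i1$, its negation as $0^i2$, and the end of a clause as $3$. A word is coded by the number whose base-four digits are a leading $1$ followed by that word.

We take the checker of $Q$ to be a polynomial-time machine with two stacks, each stored as a number. Its configurations are triples $\gamma$, and it starts from $(0,f,\pi)$, where $f$ codes the CNF and $\pi$ the refutation. Each of its finitely many transitions is described by linear conditions on two configurations and on the quotients of the stacks by four.

We use three $\Sigma_1$ formulas:

- $\mathrm{Acc}(\gamma)$ says that the machine accepts from $\gamma$.
- $\mathrm{Bit}(a,i,b)$ says that $b$ is the $i$-th binary digit of $a\ge0$.
- $\mathrm{Pre}(f,a,i,v)$ says that the word coded by $f$ ends in exactly $i$ zeros, and that the bits of $a$ satisfy all its completed clauses and exactly $v$ completed literals of its current clause.

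For $a\ge0$ and $b,b'\in\{0,1\}$, EA proves:

1. $\mathrm{Bit}(2a+b,0,b)$, and $\mathrm{Bit}(a,i,b)\to\mathrm{Bit}(2a+b',i+1,b)$.
2. $\mathrm{Pre}(1,a,0,0)$, and $\mathrm{Pre}(f,a,i,v)\to\mathrm{Pre}(4f,a,i+1,v)$.
3. $\mathrm{Pre}(f,a,i,v)\land\mathrm{Bit}(a,i,b)$ implies both $\mathrm{Pre}(4f+1,a,0,v+b)$ and $\mathrm{Pre}(4f+2,a,0,v+1-b)$.
4. $\mathrm{Pre}(f,a,0,v)\land v\ge1\to\mathrm{Pre}(4f+3,a,0,0)$.
5. $\mathrm{Acc}(\gamma)$ if $\gamma$ is accepting, and $\mathrm{Acc}(\gamma')\to\mathrm{Acc}(\gamma)$ for each transition from $\gamma$ to $\gamma'$.

By hypothesis, $\mathrm{EA}_\ell$ also proves:

6. $\lnot\big(\mathrm{Pre}(f,a,0,0)\land\mathrm{Acc}(0,f,\pi)\big)$.

Replace the three formulas by existential equivalents using (F1). Name compound arguments by variables, whose defining linear equations become hypotheses. This gives finitely many $\forall\exists$ theorems of $\mathrm{EA}_\ell$. Fix a derivation for each of them by Thms. 2 and 3.

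We *record* an instance of one of the three formulas by variables for its arguments and witnesses, a circuit for the truth value of its open part, and the core constraint that this value is at least one. Suppose that the premises of one of the statements are recorded and its linear hypotheses are derived. Then the fixed derivation, followed by a constant number of gate, implication, and transfer steps, records its conclusion.

Given $f$ and $\pi$, introduce affine gates $a_n=0$ and $a_j=2a_{j+1}+x_j$. Also introduce affine gates for the partial sums of literals in each clause and for all constants needed. These constants are the indices, the codes of prefixes of the word, and the configurations and quotients in the accepting run. All linear hypotheses used below follow by aggregation from these definitions, the bounds $0\le x_j\le1$, and the clause inequalities.

With $O(n^2)$ applications of statement 1, record $\mathrm{Bit}(a_0,i,x_i)$ for all $i$. With one application of 2, 3, or 4 per symbol, record $\mathrm{Pre}(f,a_0,0,0)$. The hypothesis $v\ge1$ in statement 4 is exactly the clause inequality. Following the accepting run backwards with statement 5, record $\mathrm{Acc}(0,f,\pi)$. Statement 6 then gives the contradiction. The resulting certificate is plain, has level at most $\ell$, and is constructed in polynomial time. ∎
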